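# A Short Convergence Analysis of a 1-Norm Neighborhood Mehrotra-Type Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra-type algorithms add a second-order correction to the Newton direction of an interior-point method. Teixeira and De Almeida stated an $O(n^{3/2}|\log\epsilon|)$ iteration bound for a feasible algorithm of this type, with target $\tau x^Tv/\beta$ and a 1-norm neighborhood of radius $\theta<1$. A short analysis is given here, based on a one-sided description of that neighborhood. It shows that the published values of $\beta$ and $\tau$ make the neighborhood empty for $n\geqslant2$, so the published theorem is true but vacuous. The bound is then proved, in a stronger form, for parameters that allow the algorithm to run. If $\beta/\tau=n+\delta$, with any fixed $0<\delta<\theta<1$, and a common primal-dual step is used, then the step size is bounded below by a constant and the duality gap converges Q-linearly. An initial gap $g_0$ is reduced to $\epsilon$ in $O(n\log(g_0/\epsilon))$ iterations.

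**Keywords:** Feasible Mehrotra-type algorithm · Iteration complexity · 1-norm neighborhood

## 1 Introduction

Since the work of Karmarkar [5], interior-point methods have been a standard tool in Linear Programming (LP). Their primal-dual versions reduce the duality gap while keeping the iterates in a neighborhood of the central path [11].

Mehrotra's method [6] uses a predictor direction to estimate the non linear term of the complementarity equations, and a corrector direction to compensate for it. In [13] and [8], polynomial bounds are proved for variants of this method. Such bounds are not automatic: Cartis [4] showed that adding the full correction to a path-following direction may prevent convergence.

A variant due to Bastos and Paixão [3] was studied with the infinity norm and 2-norm neighborhoods in [2,9]. Teixeira and De Almeida [10] considered the 1-norm neighborhood. Their main result, [10, Theorem 2], states that the algorithm reaches $x^Tv\leqslant\epsilon$ in $O(n^{3/2}|\log\epsilon|)$ iterations.

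In the present work, that theorem is derived from two elementary lemmas, and no result of [10] is used. The first lemma shows that the published parameters admit no starting point when $n\geqslant2$, which settles the theorem as stated. To obtain a result with content, the ratio $\beta/\tau$ that determines the target is allowed to vary. It must lie in $]n,n+\theta]$ for the algorithm to start and to reduce the gap with a common primal-dual step. For $\beta/\tau=n+\delta$, with any fixed $0<\delta<\theta<1$, the bound is proved with $n$ in place of $n^{3/2}$. The endpoint $\delta=\theta$ is treated separately, for steps not exceeding one.

The simplification comes from the fact that the sum of the deviations from the target is prescribed. It is therefore enough to control the complementarity products that lie below the target. For this purpose only an upper bound on each component of the predictor term is needed, and no 2-norm estimate is required.

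Measuring only the deviations below a target is the idea behind the neighborhood of Ai and Zhang [1]; a 1-norm wide neighborhood is used in [12]. Lemma 2 is a standard estimate, see [7,8] and [11, Chap. 5], and its componentwise part also underlies [10, Lemma 1].

The algorithm is described in Sect. 2 and analyzed in Sect. 3. Section 4 contains the conclusions.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The problem $\min\{c^Tx: Ax=b,\ x\geqslant0\}$ and its dual have the strictly feasible set

$$\mathbb F^\circ=\{(x,u,v): Ax=b,\ A^Tu+v=c,\ x>0,\ v>0\},$$

on which the duality gap is $c^Tx-b^Tu=x^Tv$. Products, absolute values and inequalities of vectors are taken componentwise. The vector of ones is $e$, and $y_+=\max(y,0)$, $y_-=\max(-y,0)$.

Given $\beta,\tau>0$ and $0\leqslant\theta<1$, the duality measure, the target and the residual are

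$$\mu=\frac{x^Tv}{\beta},\qquad t=\tau\mu,\qquad r=te-xv,$$

and the 1-norm neighborhood is

$$\mathbb V_1(\theta)=\{(x,u,v)\in\mathbb F^\circ:\ \|r\|_1\leqslant\theta t\}.\tag{1}$$

The parameters published in [10] are

$$\tau\leqslant1,\qquad \beta=n^2\ \text{ if } n\leqslant5000,\qquad \beta=n^{3/2}\ \text{ if } n>5000.\tag{2}$$

Both search directions solve a system of the form

$$Ad_x=0,\qquad A^Td_u+d_v=0,\qquad vd_x+xd_v=h.\tag{3}$$

*Algorithm BP* starts at a point of $\mathbb V_1(\theta)$, whose gap is denoted by $g_0$. While $x^Tv>\epsilon$, it performs the following computations.

1. The predictor direction $(\Delta x^a,\Delta u^a,\Delta v^a)$ solves (3) with $h=r$. Let $p=\Delta x^a\Delta v^a$.
2. The corrector direction $(\Delta x,\Delta u,\Delta v)$ solves (3) with $h=r-p$. Let $q=\Delta x\Delta v$.
3. With $(x(\lambda),u(\lambda),v(\lambda))=(x,u,v)+\lambda(\Delta x,\Delta u,\Delta v)$, the maximum step size $\lambda^*$ is the supremum of the $\bar\lambda$ such that this point is in $\mathbb V_1(\theta)$ for all $\lambda\in[0,\bar\lambda]$.
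4. The next iterate is the point with $\lambda=0.9995\lambda^*$.

The stopping test in [10] is written in terms of $\mu$, which only rescales the tolerance by $\beta$. The description there mentions separate primal and dual step lengths, but the analysis uses a common one, as is done here.

The following constants will be used:

$$\delta=\frac\beta\tau-n,\qquad \eta=\frac{\delta}{n+\delta},\qquad \rho=\frac{\theta-\delta}{2}.$$

In particular, $x^Tv=(n+\delta)t$.

## 3 Convergence Analysis

Lemma 1 describes the neighborhood and Lemma 2 bounds the non linear terms. They give the step size in Theorem 1 and the iteration count in Theorem 2.

**Lemma 1.** *Every point of $\mathbb F^\circ$ satisfies $e^Tr=-\delta t$, and it belongs to $\mathbb V_1(\theta)$ if and only if*

$$\|r_+\|_1\leqslant\rho t.\tag{4}$$

*Moreover, $\mathbb V_1(\theta)$ is empty if $|\delta|>\theta$.*

*Proof.* One has $e^Tr=nt-x^Tv=-\delta t$. Hence $\|r\|_1=2\|r_+\|_1+\delta t$, which gives (4), and $\|r\|_1\geqslant|\delta|t$, which gives the last claim. ∎

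Conversely, if $\mathbb F^\circ\neq\emptyset$, then $\mathbb F^\circ$ contains points with $xv$ a multiple of $e$, namely those of the central path [11, Chap. 2]. They satisfy $\|r\|_1=|\delta|t$, so starting points exist whenever $|\delta|\leqslant\theta$.

The next result applies to both directions.

**Lemma 2.** *Let $x,v>0$, let $(d_x,d_u,d_v)$ solve (3), and let $s=d_xd_v$. Then*

$$e^Ts=0,\qquad \|s_+\|_1=\|s_-\|_1=\tfrac12\|s\|_1,\qquad s_i\leqslant\frac{h_i^2}{4x_iv_i}\quad\text{for all } i.$$

*Proof.* The first two claims follow from $d_x^Td_v=-(Ad_x)^Td_u=0$. The third follows from $4(vd_x)(xd_v)\leqslant(vd_x+xd_v)^2=h^2$. ∎

Thus the hypothesis $(\Delta x^a)^T\Delta v^a\geqslant0$ made in [10] always holds, with equality.

Write $w(\lambda)=x(\lambda)v(\lambda)$. The corrector equation gives $w(\lambda)=xv+\lambda(r-p)+\lambda^2q$, that is,

$$te-w(\lambda)=(1-\lambda)r+\lambda p-\lambda^2q.\tag{5}$$

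Since $e^Tr=-\delta t$ and $e^Tp=e^Tq=0$, it follows that

$$x(\lambda)^Tv(\lambda)=(1-\lambda\eta)\,x^Tv.\tag{6}$$

The gap therefore decreases only if $\delta>0$, and in that case $\lambda^*\leqslant1/\eta$ is finite. A lower bound for $\lambda^*$ is obtained next.

**Theorem 1.** *Let $0<\delta<\theta<1$ and $(x,u,v)\in\mathbb V_1(\theta)$. Then $\lambda^*\geqslant(\theta-\delta)/3$.*

*Proof.* Since $\rho\leqslant\frac12$, inequality (4) gives $r_i\leqslant t/2$. Hence $x_iv_i=t-r_i$ satisfies $x_iv_i\geqslant t/2$ and $x_iv_i\geqslant|r_i|$. Applying Lemma 2 to the predictor and then to the corrector, one gets

$$p\leqslant\frac{|r|}{4},\qquad \|p\|_1\leqslant\frac{\theta t}{2},\qquad \|q_-\|_1=\|q_+\|_1\leqslant\frac{\|r-p\|_1^2}{2t}\leqslant\frac98\theta^2t.\tag{7}$$

For $0\leqslant\lambda\leqslant\frac45$, the number $(1-\lambda)r_i+\frac\lambda4|r_i|$ is at most zero if $r_i<0$, and equals $(1-\frac34\lambda)r_i$ otherwise. So (5) and (7) give

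$$te-w(\lambda)\leqslant\left(1-\tfrac34\lambda\right)r_++\lambda^2q_-.\tag{8}$$

Now let $0\leqslant\lambda\leqslant(\theta-\delta)/3=\frac23\rho$. By (4), (7) and (8),

$$\|(te-w(\lambda))_+\|_1\leqslant\rho t-\tfrac34\lambda t\left(\rho-\tfrac32\lambda\theta^2\right)\leqslant\rho t.\tag{9}$$

In particular, $w(\lambda)\geqslant\frac t2e$ on this whole interval. By continuity $x(\lambda)$ and $v(\lambda)$ remain positive, and by (3) the point is in $\mathbb F^\circ$.

By (6), its target is $\gamma t$, where $\gamma=1-\lambda\eta\in\,]0,1]$. Since $\gamma te-w(\lambda)\leqslant\gamma(te-w(\lambda))$, inequality (9) yields $\|(\gamma te-w(\lambda))_+\|_1\leqslant\rho\gamma t$. By Lemma 1, the point is in $\mathbb V_1(\theta)$. ∎

The convergence rate and the iteration count follow at once.

**Theorem 2.** *Let $0<\delta<\theta<1$, $0<\epsilon<g_0$ and*

$$\omega=\frac{\delta(\theta-\delta)}{4(n+\delta)}.$$

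*Each iteration of Algorithm BP multiplies the gap by at most $1-\omega$, so the convergence is Q-linear. The algorithm stops with $x^Tv\leqslant\epsilon$ after at most $\lceil\omega^{-1}\log(g_0/\epsilon)\rceil$ iterations.*

*Proof.* The iterates remain in $\mathbb V_1(\theta)$ by the definition of $\lambda^*$. By Theorem 1, every step is at least $0.9995(\theta-\delta)/3\geqslant(\theta-\delta)/4$. By (6), the gap after $k$ iterations is at most $(1-\omega)^kg_0\leqslant\exp(-k\omega)g_0$. ∎

The same count holds for any step rule, with equal or distinct primal and dual lengths, that stays in $\mathbb V_1(\theta)$ and reduces the gap at least as much as the common step $(\theta-\delta)/4$.

Case (a) of the next result is [10, Theorem 2], whose proof there assumes $n\geqslant5$. Case (b) is its non-vacuous counterpart, under the assumption on the initial duality measure $\mu^0$ used in [10, Lemma 4].

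**Corollary 1.** *Let $n\geqslant2$, $0\leqslant\theta<1$ and $0<\epsilon<1$. Every run of Algorithm BP stops with $x^Tv\leqslant\epsilon$ after $O(n^{3/2}|\log\epsilon|)$ iterations in each of the following cases:*

*(a) $\beta$ and $\tau$ satisfy (2), in which case the statement is vacuous;*

*(b) $0<\delta<\theta$ are fixed, $\beta\leqslant n^2$, $\epsilon\leqslant\frac12$, and $\mu^0\leqslant\epsilon^{-\kappa}$ for a constant $\kappa>0$.*

*Proof.* In case (a), $\delta\geqslant\beta-n\geqslant2>\theta$. By Lemma 1 there is no starting point, whatever the step rule. In case (b), $\log(g_0/\epsilon)\leqslant(\kappa+1)|\log\epsilon|+2\log n$, so Theorem 2 gives $O(n|\log\epsilon|+n\log n)$ iterations. ∎

In [10], strict feasibility is written as $x\neq0$, $v\neq0$. Read literally, this adds to the neighborhood in case (a) only points with $x^Tv=0$, at which the algorithm stops immediately.

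Case (b) is obtained, for instance, with the usual measure $\mu=x^Tv/n$ and $\tau=n/(n+\delta)$. It is also obtained with the published $\beta$, by dropping the restriction $\tau\leqslant1$ and taking $\tau=\beta/(n+\delta)$.

The two remarks below concern the remaining parameter choices and are not needed for the results above.

**Remark 1 (the endpoint).** Let $0<\delta=\theta<1$, and take the step $0.9995\min\{\lambda^*,1\}$. Then $O(n\log(2g_0/\epsilon))$ iterations still suffice for fixed $\theta$.

Indeed, $\rho=0$, so $xv\geqslant te$ and $\|r\|_1=\delta t$. Put $M=\max_ix_iv_i$ and $\zeta=M-t=\|r\|_\infty$, so that $\eta t\leqslant\zeta\leqslant t$. Lemma 2 and (7) give

$$\|p\|_\infty\leqslant\frac{\|r\|_\infty\|r\|_1}{4t}\leqslant\frac\zeta4,\qquad \|q\|_\infty\leqslant\frac{\|r-p\|_\infty\|r-p\|_1}{4t}\leqslant\frac{15\zeta}{32}\leqslant\frac\zeta2.$$

By (8), $w(\lambda)\geqslant(1-\lambda\eta)te$ for $0\leqslant\lambda\leqslant4\eta t/(5\zeta)$, so $\lambda^*$ is at least this value. By (5), $w(\lambda)\leqslant(M-\lambda\zeta/4)e$ for $0\leqslant\lambda\leqslant1$. Each iteration therefore decreases $M$ by at least $0.9995\,\eta t/5\geqslant\eta M/11$. Since $x^Tv\leqslant nM\leqslant2x^Tv$, the gap after $k$ iterations is at most $2(1-\eta/11)^kg_0$.

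**Remark 2 (changing the neighborhood instead).** One may try to keep (2) and modify (1), in either of two ways.

The first is to enlarge the radius to $\theta=\delta+1$, so that $\rho=\frac12$. The proof of Theorem 1 then applies for $\lambda\leqslant1/(3\theta^2)$. Since $\eta\geqslant\frac12$ for $n\geqslant2$, this gives $O((\beta/\tau)^2\log(g_0/\epsilon))$ iterations. The order $n^{3/2}$ is not claimed for this different neighborhood.

The second is to center the neighborhood at the mean $\bar\mu=x^Tv/n$, requiring $\|xv-\bar\mu e\|_1\leqslant\theta\bar\mu$. The algorithm can then stall. Let $n\geqslant5$, let $e_i$ denote the unit vectors, and take

$$x=v>0,\qquad xv=e+\tfrac\theta2(e_1-e_2),\qquad u=0,\qquad b=Ax,\qquad c=v,$$

where the null space of $A$ is spanned by $2e_3+e_4$. Then $\bar\mu=1$, $t\leqslant\frac15$ and $p=\frac6{25}(1-t)^2(e_4-e_3)$. By (5), after a small step $\lambda$ the deviation from the new mean has 1-norm

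$$(1-\lambda)\theta+\tfrac{12}{25}(1-t)^2\lambda+O(\lambda^2),$$

while only $(1-\lambda)\theta+\theta t\lambda$ is allowed. As $\frac{12}{25}(1-t)^2>0.3>\theta t$, one has $\lambda^*=0$.

## 4 Conclusions

The 1-norm neighborhood (1) is equivalent to a bound on the total shortfall of the complementarity products below the target. For $n\geqslant2$, this shows that the main theorem of [10] holds vacuously with its published parameters.

It also reduces the analysis of the working algorithm to the single componentwise inequality (8). For $\beta/\tau=n+\delta$, with fixed $0<\delta<\theta<1$ and a common step, the maximum step size is at least $(\theta-\delta)/3$. The gap converges Q-linearly, and $O(n\log(g_0/\epsilon))$ iterations suffice. By (6), the factor $n$ cannot be improved in this setting if the steps do not exceed one.

Whether the order $n^{3/2}$ holds for the parameters (2) in the enlarged neighborhood of Remark 2 is left open.
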